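# Least square regression for Bermudan derivatives in analytic factor models: a system of functions independent of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least square regression for Bermudan derivatives on an $N$-dimensional diffusion driven by $d$ Brownian motions. The number $d$ and the exercise dates are fixed, and $N$ is arbitrary. We assume that the noise is additive, that the coefficients and pay-offs are uniformly analytic, and that the noise is uniformly transversal to the exercise boundaries. We give one random system of functions, the same for all such models and pay-offs, for which $L$ paths yield the price with error $L^{-1/2+o(1)}$, and with error $O(L^{-1/2})$ after re-simulation. The constants do not depend on $N$, and no Hörmander condition is used. The logarithm of the number of functions has the optimal order for approximating continuation values. This bound on the number of functions fails if any one of the three assumptions is dropped.

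JEL classification C63, G12

Mathematical Subject Classification (2020) 65C05, 60G40, 41A46

## 1 Introduction

The regression methods of Longstaff-Schwartz [16] and Tsitsiklis-Van Roy [18] are needed most when the state has high dimension. Their convergence and their errors were analysed by Clément-Lamberton-Protter [6], Glasserman-Yu [9], Belomestny [4] and Zanger [19], among others. Kusuoka-Morimoto [14] asked which system of functions should be used. They proposed piece-wise polynomials on those cubes of $\mathbf R^N$ which contain a sample point. For Hörmander type diffusions this system approximates to any prescribed order, but the bounds on its size have $N$ in the exponent.

In term structure and basket models $N$ is large, while the number $d$ of Brownian factors is small. The state cannot be reduced to $d$ variables, because the drift and the time dependence of the volatility spread its law in many directions. We show that, under the assumptions below, the size of a good system is nevertheless governed by $d$ and not by $N$.

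Let $M\ge2$ and $0=T_0<T_1<\dots<T_M=T$. Let $\mu$ be the Wiener measure on $W_0=\{w\in C([0,T];\mathbf R^d);\ w(0)=0\}$, and let $\{\mathcal F_t\}$ be the natural filtration. We write $|z|$ for the maximum norm on $\mathbf C^d$, and $|w|_\infty=\sup_t|w(t)|$. Let $X(t;s,x,w)$ be the solution in $\mathbf R^N$ to

$$X(t)=x+\int_s^t b(u,X(u))\,du+\int_s^t\sigma(u)\,dw(u),\qquad \sigma=(\sigma_1,\dots,\sigma_d).\tag{1}$$

The last integral is defined for every $w$ by integration by parts. Fix $x_0\in\mathbf R^N$, and put

$$X_m(w)=X(T_m;0,x_0,w),\qquad P_mf(x)=\int f(X(T_{m+1};T_m,x,w))\,\mu(dw).$$

A contract is a sequence $f_1,\dots,f_M$ of discounted pay-offs. Define

$$\tilde f_M=f_M,\qquad \tilde f_m=P_m(\tilde f_{m+1}\vee f_{m+1}),\qquad G_m=\tilde f_m-f_m .$$

The price is $c_*=\tilde f_0(x_0)$, and $\{G_m=0\}$ is the exercise boundary at $T_m$. The usual pay-offs $f_m^+$, $m<M$, are obtained by taking $f_M=0$.

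Fix any norm $\|\cdot\|$ on $\mathbf C^N$ which is invariant under conjugation, for example the maximum norm or the Euclidean norm. Let $U_\rho=\{x\in\mathbf C^N;\ \|\mathrm{Im}\,x\|<\rho\}$, and let $Q:\mathbf R^N\to[1,\infty)$ be a weight. We denote by $\mathcal A(\rho,K)$ the set of real functions on $\mathbf R^N$ which extend holomorphically to $U_\rho$ with

$$|f(0)|\le K,\qquad \|Df(x)\|\le KQ(\mathrm{Re}\,x).$$

We make three assumptions, with constants $\rho,\kappa\in(0,1]$ and $K\ge1$.

**(A1)** $b$ and $\sigma$ extend holomorphically to $\mathrm{dist}(t,[0,T])<\rho$, $x\in U_\rho$. There $b$ is $K$-Lipschitz in $x$, and $\|b(t,0)\|,\|\sigma_i(t)\|\le K$. Also $\|x_0\|\le K$.

**(A2)** $f_1,\dots,f_M\in\mathcal A(\rho,K)$. The weight satisfies $Q(0)\le K$, $Q(x)\le e^{K\|x-y\|}Q(y)$ and $Q(X(t;s,x,0))\le KQ(x)$.

**(A3)** Let $1\le m<M$, $x\in\mathbf R^N$, $w\in W_0$ and $y=X(T_m;T_{m-1},x,w)$. Let $J(s)$ be the Jacobian matrix of the flow from $s$ to $T_m$ along this trajectory. If $G_m$ is differentiable at $y$, then

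$$|G_m(y)|+\max_{i}\ \max_{T_{m-1}\le s\le T_m}|DG_m(y)J(s)\sigma_i(s)|\ge\kappa Q(y).$$

Taking $s=T_m$, we see that $|G_m|+|DG_m\,\sigma(T_m)|\ge\kappa Q$ is sufficient for (A3). In Section 7 we verify (A3), with $\kappa$ independent of $N$, for swaptions with monotone coupons in order preserving nonlinear models, and for basket puts in Black-Scholes models with a positive interest rate and a market factor.

We call a constant *structural* if it depends only on $d,M,T_1,\dots,T_M,\rho,K,\kappa$. Such a constant does not depend on $N$ or on the norm.

Now we define the system. Let $L\ge16$, and put

$$\Lambda=\log L,\qquad r=\Lambda^{-1/4},\qquad k=\lceil5\Lambda/\log\Lambda\rceil .$$

Fix $1\le m<M$ and $w\in W_0$. Starting from $[0,T_m]$, bisect every interval $[s,t]$ such that

$$t-s>r^3T_m\quad\text{or}\quad\max_{s\le u\le t}|w(u)-w(s)|>r .$$

This ends with a finite partition $\Delta$. Let $\bar w$ be the step function which equals $r\lfloor w(s)/r\rfloor$, componentwise, on $[s,t)$ for each $[s,t]\in\Delta$, and which is left continuous at $T_m$. A *cell* is the set of all paths having a given pair $(\Delta,\bar w)$.

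For an interval $I=[s,t]$ and $\gamma_1,\dots,\gamma_p\in\mathbf Z_{\ge0}^d$, let

$$S_I(\gamma_1,\dots,\gamma_p)(w)=\int_{s<u_1<\dots<u_p<t}w(u_1)^{\gamma_1}\cdots w(u_p)^{\gamma_p}\,du_1\cdots du_p .$$

Its degree is $p+\sum_i|\gamma_i|$, where $|\gamma_i|$ is the sum of the components. For $p=0$ it is $1$. Let $\mathcal P_j(\Delta)$ be the span of the products $w(T_m)^\gamma\prod_{I\in\Delta}S_I(\cdots)$ of total degree at most $j$.

Let $w^1,\dots,w^L$ be independent paths with law $\mu$. Our random system $V_m^{(L)}$ is spanned by the functions $1_Dp$, where $D$ is a cell containing one of these paths, $\Delta$ is its partition, and $p\in\mathcal P_{2k}(\Delta)$. Let $V_0^{(L)}$ be the constants. This system does not involve $N$, $b$, $\sigma$ or the contract.

Put $g_M=f_M(X_M)$. For $m=M-1,\dots,0$, let $g_m$ be a measurably chosen minimizer of

$$\sum_{\ell=1}^L\big(g(w^\ell)-g_{m+1}(w^\ell)\vee f_{m+1}(X_{m+1}(w^\ell))\big)^2,\qquad g\in V_m^{(L)} .$$

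The same paths are used at every date, and there is no truncation or penalty. Put $\delta_L=6\log(2d+2)/\log\log L$.

**Theorem 1** *Assume (A1)–(A3). There is a structural constant $C$ such that*

$$E[|g_0-c_*|^2]^{1/2}\le CL^{-1/2+\delta_L},\qquad L\ge16 .$$

Let $\tau=\min\{m\ge1;\ f_m(X_m)\ge g_m\}$, and let $c^{(L)}=\int f_\tau(X_\tau)\,d\mu$ be the value of this exercise rule. Let $\hat c^{(L)}$ be the average of $f_\tau(X_\tau)$ over $L$ new independent paths.

**Theorem 2** *Assume (A1)–(A3). There is a structural constant $C$ such that for $L\ge16$*

$$0\le E[c_*-c^{(L)}]\le CL^{-2/3+2\delta_L},\qquad E[|\hat c^{(L)}-c_*|]\le CL^{-1/2}.$$

Thus the Bermudan price is obtained at the Monte Carlo rate of a European price, uniformly in $N$.

Next we ask how many functions are necessary. Given a model and a family of contracts, let $n(\varepsilon)$ be the least dimension of a subspace of $L^2(\mu)$ whose distance from $\tilde f_1(X_1)$ is at most $\varepsilon$ for every contract in the family. The subspace may depend on the model in any way. In particular, all systems of functions of the state are allowed.

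**Theorem 3** (1) *Assume (A1), and take the family of all contracts satisfying (A2) and (A3). There are structural constants $c,C>0$ such that*

$$\log n(\varepsilon)\le C\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad 0<\varepsilon<c .$$

(2) *There are absolute constants $\rho,K,\kappa$ such that, for every small $\varepsilon$, some model and family with $d=1$, $M=2$, $T_m=m$ satisfy (A1)–(A3) and*

$$\log n(\varepsilon)\ge\frac1{12}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

Transversality, analyticity and additivity of the noise are each needed for Theorem 3 (1).

**Theorem 4** *There is an absolute constant $c>0$ such that, for every small $\varepsilon$, there are models and families of each of the following kinds, with $N\le\log(1/\varepsilon)$, $Q=1$, $M\le3$ and $T_m=m$.*

(1) *$d=1$, (A1) and (A2) hold with absolute constants, and $\log n(\varepsilon)\ge c(\log(1/\varepsilon))^2$.*

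(2) *$d=1$, (A1) and (A3) hold with absolute constants, each derivative of the pay-offs is bounded independently of $\varepsilon$, and $\log n(\varepsilon)\ge c(\log(1/\varepsilon))^{4/3}$.*

(3) *Equation (1) is replaced by a Stratonovich equation with $d=2$ whose coefficients are linear in the state and are holomorphic, of operator norm at most $K$, for $\mathrm{dist}(t,[0,T])<1$. Moreover $M=2$, the pay-offs lie in $\mathcal A(1,2)$, $G_1\ge1$, and $n(\varepsilon)\ge\varepsilon^{-cK^2}$. Here $K\ge1$ is arbitrary, and $\varepsilon$ is small depending on $K$.*

Functions of the path were used as regressors by Lelong [15] (Wiener chaos) and by Bayer-Pelizzari-Schoenmakers [3] (signatures). Truncation errors of signature expansions are studied in [1]. The truncated signature alone would not give Theorem 3 (1). At level $n$ it has exponentially many terms and lies in the chaos of order at most $n$, whereas the chaos expansion of a continuation value may converge only geometrically [14, Proposition 11].

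Gonon [10] approximated value functions by neural networks of size polynomial in $N$ and $1/\varepsilon$. Nested multilevel estimators such as [17] are also insensitive to $N$, but they restart the simulation from intermediate states. We know of no earlier linear system which gives the rate of Theorem 1 uniformly in $N$ for nonlinear models.

Several ideas in the proofs come from earlier work. Keeping only the cells hit by the sample, and the outline of Sections 5 and 6, are from [14]. The expansion in iterated integrals is of Chen-Fliess type [8]. The use of holomorphy for dimension-free approximation is familiar from Cohen-DeVore [7], the smoothing of a kink by transversal integration from Griebel-Kuo-Sloan [11], and the covering of a Gaussian measure by few balls from the entropy estimates of Kuelbs-Li [13]. The main new step is Proposition 10.

As in [14], the paths and their functionals are assumed to be sampled exactly. The results are asymptotic, and we make no claim on the size of the constants.

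## 2 Preliminary results

In Sections 2 to 6 we assume (A1)–(A3), and $c,C$ denote positive structural constants which may change from line to line.

**Proposition 5** *Let $0\le s\le t\le T$, $x\in\mathbf R^N$ and $w\in W_0$.*

(1) *Let $\zeta\in\mathbf C^N$, and let $v:[0,T]\to\mathbf C^d$ be continuous. If $\|\zeta\|+|v|_\infty<c$, then $X(t;s,x+\zeta,w+v)$ is well defined and holomorphic in $(\zeta,v)$, and*

$$\|X(t;s,x+\zeta,w+v)-X(t;s,x,w)\|\le C(\|\zeta\|+|v|_\infty).$$

*For real $\zeta$ and $v$ this inequality needs no smallness condition.*

(2) *$\|X(t;s,x,w)\|\le C(1+\|x\|+|w|_\infty)$ and $Q(X(t;s,x,w))\le Ce^{C|w|_\infty}Q(x)$.*

(3) *If $f\in\mathcal A(\rho',K')$ and $\rho'\le1$, then $|f(x)|\le CK'e^{C\|x\|}$ on $U_{\rho'}$, and $P_mf\in\mathcal A(c\rho',CK')$.*

*Proof.* Cauchy's estimate bounds $\sigma'$, and so $\|\int_s^t\sigma\,dv\|\le C|v|_\infty$. Picard iteration and Gronwall's inequality give (1), since the stated bound keeps the solution in $U_\rho$. They also give the first part of (2). The second part follows from (A2), by comparing $w$ with the zero path.

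The growth bound in (3) follows by integrating $Df$ along $[0,x]$. For real $x$ and $\|\zeta\|<2c\rho'$, replacing $x$ by $x+\zeta$ changes $f(X(T_{m+1};T_m,x,w))$ by at most $CK'\|\zeta\|e^{C|w|_\infty}Q(x)$. We integrate over $w$ and apply Cauchy's estimate. ∎

In the next proposition $|\cdot|$ is the Euclidean norm on $\mathbf C^p$, and $\phi$ is the standard Gaussian density on $\mathbf R^p$. The parameter $\zeta$ lies in $\mathbf C^N$ or in $\mathbf C$.

**Proposition 6** *Let $q:\mathbf R^p\to(0,\infty)$ be such that $\log q$ is $K_1$-Lipschitz. Let $\Gamma(\zeta,\xi)$ be holomorphic for $\|\zeta\|<\rho_1$, $|\mathrm{Im}\,\xi|<\rho_1$, and real for real arguments. Assume that $\|D\Gamma(\zeta,\xi)\|\le K_1q(\mathrm{Re}\,\xi)$, and that*

$$|\Gamma(0,\xi)|+|\nabla_\xi\Gamma(0,\xi)|\ge\kappa_1q(\xi),\qquad\xi\in\mathbf R^p .$$

*Then $I(\zeta)=\int\Gamma(\zeta,\xi)^+\phi(\xi)\,d\xi$ extends holomorphically from real $\zeta$ to $\|\zeta\|<\rho_2$, and $|I(\zeta)-I(0)|\le K_2q(0)$ there. The constants $\rho_2,K_2>0$ depend only on $p,\rho_1,K_1,\kappa_1$.*

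*Proof.* The constants in this proof depend only on $p,\rho_1,K_1,\kappa_1$. By Cauchy's estimate, the second derivatives of $\Gamma$ are bounded by $Cq(\mathrm{Re}\,\xi)$ on the domain with $\rho_1$ halved.

Let $O=\{\xi\in\mathbf R^p;\ |\Gamma(0,\xi)|<\kappa_1q(\xi)/2\}$, and let $\xi_0\in O$. Then $|\nabla_\xi\Gamma(0,\xi_0)|\ge\kappa_1q(\xi_0)/2$. So the unit normal

$$\nu(\xi)=\nabla_\xi\Gamma(0,\xi)\big/\big(\nabla_\xi\Gamma(0,\xi)\cdot\nabla_\xi\Gamma(0,\xi)\big)^{1/2}$$

is holomorphic and bounded on a complex ball of radius $c$ about $\xi_0$. For $\xi$ in this ball and small $\zeta$, the function $H(s)=\Gamma(\zeta,\xi+s\nu(\xi))-\Gamma(0,\xi)$ satisfies

$$|H(0)|\le C\|\zeta\|q(\xi_0),\qquad|H'(0)|\ge cq(\xi_0),\qquad|H''(s)|\le Cq(\xi_0)\quad(|s|<c).$$

By Rouché's theorem, if $\rho_2$ is small and $\|\zeta\|<\rho_2$, then $H$ has a unique zero $s(\zeta,\xi)$ in a fixed small disc. This zero is holomorphic in $(\zeta,\xi)$, real for real arguments, and independent of $\xi_0$. We have $|s|\le C\|\zeta\|$, and hence $|\nabla_\xi s|\le C\|\zeta\|$ on $O$.

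Let $\chi_0:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Put

$$\chi(\xi)=\chi_0\big(|\Gamma(0,\xi)|/(\kappa_1q(\xi))\big),\qquad\psi(\zeta,\xi)=\chi(\xi)s(\zeta,\xi)\nu(\xi),$$

with $\psi=0$ outside $O$. The function $\chi$ is $C$-Lipschitz and its support lies in $O$. So $|\psi|+\|\nabla_\xi\psi\|\le C\|\zeta\|\le1/2$ almost everywhere, after reducing $\rho_2$.

Let $\zeta$ be real. Then $\xi\mapsto\xi+\psi$ is a bi-Lipschitz bijection of $\mathbf R^p$ with positive Jacobian. Where $\chi=1$, we have $\Gamma(\zeta,\xi+\psi)=\Gamma(0,\xi)$. Elsewhere $|\Gamma(0,\xi)|\ge\kappa_1q(\xi)/8$, and the two values differ by at most $C\|\zeta\|q(\xi)$. So they have the same sign everywhere if $\rho_2$ is small. Therefore

$$I(\zeta)=\int_{\{\Gamma(0,\xi)>0\}}\Gamma(\zeta,\xi+\psi)\,\phi(\xi+\psi)\det(1+\nabla_\xi\psi)\,d\xi .$$

The domain no longer depends on $\zeta$, and the integrand is holomorphic in $\zeta$. Outside $O$ the integrand differs from its value at $\zeta=0$ by at most $Cq(\xi)\phi(\xi)$. On $O$ it is bounded by $Cq(\xi)e^{|\xi|}\phi(\xi)$. Since $q(\xi)\le e^{K_1|\xi|}q(0)$, the assertion follows. ∎

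## 3 Analyticity of continuation values

**Proposition 7** (1) *$\tilde f_m\in\mathcal A(c,C)$ for $m=0,\dots,M$.*

(2) *$\mu(|G_m(X_m)|\le s)\le Cs$ for $s>0$ and $1\le m<M$.*

*Proof.* (1) We use backward induction and the identity

$$\tilde f_{m-1}=P_{m-1}f_m+P_{m-1}(G_m^+).\tag{2}$$

The first term is covered by Proposition 5 (3), and $G_M=0$. So let $m<M$, and suppose that $G_m\in\mathcal A(c,C)$.

In the notation of (A3), we have $\|J(s)\|\le C$ and $J'(s)=-J(s)\,\partial_xb(s,X(s))$. So $s\mapsto DG_m(y)J(s)\sigma_i(s)$ is $CQ(y)$-Lipschitz. Divide $[T_{m-1},T_m]$ into a structural number of equal intervals $I$, so short that each of these functions oscillates by at most $\kappa Q(y)/4$ on each $I$.

Let $h_1,\dots,h_p\in W_0$ be the paths whose derivatives are $|I|^{-1/2}1_I$ times a coordinate vector. They are orthonormal in the Cameron-Martin space. So $w=w^\perp+\sum_j\xi_jh_j$ under $\mu$, where $\xi$ is standard Gaussian and independent of $w^\perp$.

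Fix $x\in\mathbf R^N$ and $w^\perp$, and put

$$y(\zeta,\xi)=X\Big(T_m;T_{m-1},x+\zeta,w^\perp+\sum_j\xi_jh_j\Big),\qquad\Gamma=G_m\circ y,\qquad q(\xi)=Q(y(0,\xi)).$$

Proposition 5 gives the holomorphy and the upper bounds required in Proposition 6. The partial derivatives of $\Gamma(0,\cdot)$ are the numbers

$$|I|^{-1/2}\int_IDG_m(y)J(s)\sigma_i(s)\,ds .$$

If $|\Gamma(0,\xi)|<\kappa q(\xi)/2$, then (A3) and the choice of the intervals show that one of these has absolute value at least $|I|^{1/2}\kappa q(\xi)/4$. So Proposition 6 applies with structural constants.

By Proposition 5 (2), the mean of $q(0)$ over $w^\perp$ is at most $CQ(x)$. The extension $I(\zeta)$ is measurable in $w^\perp$, because its Taylor coefficients are. Averaging, we find that $P_{m-1}(G_m^+)$ extends holomorphically to the complex ball of radius $c$ about $x$. There it differs from its value at $x$ by at most $CQ(x)$.

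The intersection of two such balls is convex and invariant under conjugation, so the extensions agree. Cauchy's estimate now gives the bound on the derivative, and Proposition 5 bounds the value at $0$.

(2) Apply Proposition 6 to $\Gamma(0,\xi)+\zeta$, $\zeta\in\mathbf C$, which is allowed since $q\ge1$. Average over $w^\perp$ and over $x=X_{m-1}$. Then $I(\zeta)=\int(G_m(X_m)+\zeta)^+d\mu$ extends holomorphically to $|\zeta|<c$, with $|I(\zeta)-I(0)|\le C$. For $s<c/4$ we obtain

$$s\,\mu(|G_m(X_m)|\le s)\le\int(2s-|G_m(X_m)|)^+d\mu=I(2s)-2I(0)+I(-2s)\le Cs^2 .$$

For larger $s$ the assertion is trivial. ∎

## 4 Piece-wise polynomials on the Wiener space

Fix $1\le m<M$.

**Proposition 8** *If $\Delta$ has $n$ intervals, then*

$$\mathcal P_i(\Delta)\mathcal P_j(\Delta)\subset\mathcal P_{i+j}(\Delta),\qquad\dim\mathcal P_j(\Delta)\le2^{n+1}(2d+2)^j .$$

*Proof.* The product of two iterated integrals over the same interval is the sum of the iterated integrals given by all shuffles of their indices. This proves the inclusion.

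Encode $(\gamma_1,\dots,\gamma_p)$ by a word in $\{0,\dots,d\}$, listing the letters of each $\gamma_i$ with multiplicity and following each list by $0$. The length of the word is the degree. Encode the factor $w(T_m)^\gamma$ by the letters of $\gamma$. A spanning product is then determined by a word of length at most $j$ cut into $n+1$ blocks. There are at most $(d+1)^j\binom{j+n+1}{j}$ of these. ∎

Let $A=2+80T+\sqrt{10T}$. We call a cell *good* if its partition has at most $A\Lambda^{3/4}$ intervals and $|\bar w|_\infty\le A\Lambda^{1/2}$. Let $W_m$ be the union of the good cells. Let $\bar V_m$ be the non-random space spanned by $1_Dp$, where $D$ is a good cell and $p\in\mathcal P_{2k}(\Delta)$.

**Proposition 9** *If $L\ge C$, then $\mu(W_0\setminus W_m)\le L^{-4}$ and*

$$\log\dim\bar V_m\le11\log(2d+2)\,\Lambda/\log\Lambda .$$

*Proof.* Let $i_0$ be the integer with $\Lambda^{3/4}\le2^{i_0}<2\Lambda^{3/4}$. Let $N_i$ be the number of dyadic intervals $[s,t]$ of length $2^{-i}T_m$ with $\max_{s\le u\le t}|w(u)-w(s)|>r$. The partition of $w$ has at most $2^{i_0}+\sum_{i\ge i_0}N_i$ intervals.

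The variable $N_i$ is binomial, with $2^i$ trials and success probability $p_i\le2d\exp(-r^22^i/(2T))$. For $i\ge i_0$ we have $r^22^i\ge2^{i/3}$. So $2^ip_i\le\exp(-r^22^i/(4T))$ if $L\ge C$.

Put $u_i=40T\Lambda^{3/2}2^{-i}$. Since $\lfloor u_i\rfloor+1\ge(u_i+1)/2$,

$$\mu(N_i>u_i)\le(2^ip_i)^{\lfloor u_i\rfloor+1}\le L^{-5}\exp(-2^{i/3}/(8T)).$$

Moreover $\sum_{i\ge i_0}u_i\le80T\Lambda^{3/4}$ and $\mu(|w|_\infty>\sqrt{10T\Lambda})\le2dL^{-5}$. These bounds prove the first assertion.

There are at most $4^n$ dyadic partitions with $n$ intervals. The function $\bar w$ starts at $0$, and each component of each jump is $0$ or $\pm r$. So there are at most $\exp(C\Lambda^{3/4})$ good cells. By Proposition 8,

$$\log\dim\bar V_m\le C\Lambda^{3/4}+2k\log(2d+2),$$

which gives the second assertion. ∎

In particular, for each structural $C_1$ we have

$$\Lambda e^{C_1\sqrt\Lambda}\dim\bar V_m\le L^{2\delta_L},\qquad L\ge C.\tag{3}$$

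**Proposition 10** *If $L\ge C$, there is $p\in\bar V_m$ such that $|\tilde f_m(X_m(w))-p(w)|\le1/L$ for all $w\in W_m$.*

*Proof.* Fix a good cell $D$, with partition $0=t_0<\dots<t_n=T_m$ and step function $\bar w$. Let $w\in D$. Then $|w-\bar w|\le2r$ on $[0,T_m]$, and $h_i=t_{i+1}-t_i\le Tr^3$.

We shall construct a holomorphic function $\Phi(\lambda)$ of one variable, on a large disc, with $\Phi(1)=\tilde f_m(X_m(w))$. Its $j$-th Taylor coefficient will belong to $\mathcal P_{2j}(\Delta)$.

*Step 1.* Put $F(t,z,y)=b(t,y+\sigma(t)z)-\sigma'(t)z$. Then $Y(t)=X(t;0,x_0,w)-\sigma(t)w(t)$ solves

$$Y'(t)=F(t,w(t),Y(t)),\qquad Y(0)=x_0 .$$

Let $\bar Y$ solve the same equation with $\bar w$ in place of $w$. Put $z_i=\bar w(t_i)$ and $y_i=\bar Y(t_i)$. These are the same for all $w\in D$. Since $|\bar w|_\infty\le Ar^{-2}$, we have $|z_i|+\|y_i\|\le Cr^{-2}$.

There is a structural $c_1>0$ such that on the complex set

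$$|t-t_i|<c_1r^2,\qquad|z-z_i|<c_1,\qquad\|y-y_i\|<c_1\tag{4}$$

we have $|t-t_i|<\rho/2$, and $y+\sigma(t)z$ is at distance less than $\rho$ from the real point $y_i+\sigma(t_i)z_i$. On this set $F$ is holomorphic, bounded by $Cr^{-2}$, and $C$-Lipschitz in $(z,y)$.

*Step 2.* Let $a>0$ be a small structural constant, and let $L$ be so large that $a/r>2$. Let $|\lambda|<a/r$ and $\|y-y_i\|<c_1/2$. For $v=w-z_i$ or $v=0$, define $\Psi_i(\lambda,v,y)=\eta(t_{i+1})$, where

$$\eta(t)=y+\lambda\int_{t_i}^tF\big(t_i+\lambda(s-t_i),\ z_i+\lambda v(s),\ \eta(s)\big)\,ds.\tag{5}$$

We have $|\lambda|h_i\le aTr^2$ and $|\lambda v|\le2a$. As long as the arguments of $F$ stay in (4), we also have $\|\eta-y\|\le Ca$. So they stay in (4) if $a$ is small, and $\Psi_i$ is holomorphic in $(\lambda,y)$.

By Gronwall's inequality, $\Psi_i(1,0,\cdot)$ is $e^{Ch_i}$-Lipschitz, and

$$\|\Psi_i(\lambda,w-z_i,y)-\Psi_i(\lambda,0,y)\|\le C|\lambda|^2rh_i .$$

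Hence the following function is holomorphic, also at $\lambda=0$:

$$\Theta_i(\lambda,y)=\Psi_i(1,0,y)+\lambda^{-1}\big(\Psi_i(\lambda,w-z_i,y)-\Psi_i(\lambda,0,y)\big).$$

On $[t_i,t_{i+1}]$, the map $\Theta_i(1,\cdot)$ is the flow of the equation for $Y$, and $\Theta_i(0,\cdot)$ is the flow of the equation for $\bar Y$.

Define $Y_0(\lambda)=x_0$ and $Y_{i+1}(\lambda)=\Theta_i(\lambda,Y_i(\lambda))$. Then

$$\|Y_{i+1}(\lambda)-y_{i+1}\|\le e^{Ch_i}\|Y_i(\lambda)-y_i\|+Cah_i .$$

Since $\sum_ih_i\le T$, induction gives $\|Y_i(\lambda)-y_i\|\le Ca<c_1/2$ for small $a$. So the recursion is well defined, however many intervals there are. Put

$$\Phi(\lambda)=\tilde f_m\Big(Y_n(\lambda)+\sigma(T_m)\big(z_n+\lambda(w(T_m)-z_n)\big)\Big).$$

The argument of $\tilde f_m$ is within $Ca$ of a real point of norm at most $Cr^{-2}=C\sqrt\Lambda$. By Propositions 7 (1) and 5 (3), after a last reduction of $a$, the function $\Phi$ is holomorphic in $|\lambda|<a/r$ and bounded by $Ce^{C\sqrt\Lambda}$. Also $\Phi(1)=\tilde f_m(X_m(w))$.

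Write $\Phi(\lambda)=\sum_j\Phi_j(w)\lambda^j$. Since $r^k\le L^{-5/4}$, Cauchy's estimate gives

$$\Big|\tilde f_m(X_m(w))-\sum_{j=0}^k\Phi_j(w)\Big|\le Ce^{C\sqrt\Lambda}(r/a)^k\le L^{-5/4}e^{C\Lambda/\log\Lambda}\le\frac1L$$

for $L\ge C$.

*Step 3.* It remains to show that $\Phi_j$ agrees on $D$ with an element of $\mathcal P_{2j}(\Delta)$.

Expand $F$ about $(t_i,z_i,y_i)$ in (5), and expand $\eta(t)$ in powers of $\lambda$ and $y-y_i$. Each integration, each factor $s-t_i=S_{[t_i,s]}(0)$, and each component of $w(s)-z_i$ comes with one factor $\lambda$. We use induction on $j$ and the shuffle identity. They show that the coefficient of $\lambda^j(y-y_i)^\beta$ in $\eta(t)$ is a linear combination of integrals $S_{[t_i,t]}$ of degree at most $j$. The coefficients of this combination are the same for all $w\in D$.

So the coefficient of $\lambda^j(y-y_i)^\beta$ in $\Theta_i$ has components in $\mathcal P_{j+1}(\Delta)\subset\mathcal P_{2j}(\Delta)$ for $j\ge1$. For $j=0$ it is constant on $D$.

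By Proposition 8, the formal series $\sum_jp_j\lambda^j$ with $p_j\in\mathcal P_{2j}(\Delta)$ form a ring. Since $Y_i(0)=y_i$, successive substitution shows that the components of each $Y_i(\lambda)-y_i$ lie in this ring and have no constant term. Expanding $\tilde f_m$ about $y_n+\sigma(T_m)z_n$, we see that $\Phi$ lies in this ring too. We take $p=\sum_{j\le k}\Phi_j$ on $D$. ∎

## 5 Proof of Theorem 1

We identify a function $u$ on $W_0$ with the vector $(u(w^\ell))_{\ell\le L}$, and put $|u|_L^2=L^{-1}\sum_\ell u(w^\ell)^2$. In this section and the next, $f_m,\tilde f_m,G_m$ are evaluated at $X_m$. By Propositions 5 and 7, their fourth moments are bounded by $C$.

Put $e_m=|g_m-\tilde f_m|_L$. Theorem 1 is the case $m=0$ of the following.

**Proposition 11** *$E[e_m^2]\le CL^{-1+2\delta_L}$ for $m=0,\dots,M$.*

*Proof.* Let $\Pi_m$ be the orthogonal projection of $\mathbf R^L$ onto the image of $V_m^{(L)}$. Put $Z_m=\tilde f_{m+1}\vee f_{m+1}-\tilde f_m$. Then

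$$g_m-\tilde f_m=\Pi_m(g_{m+1}\vee f_{m+1}-\tilde f_{m+1}\vee f_{m+1})+\Pi_mZ_m-(1-\Pi_m)\tilde f_m .$$

Hence $e_M=0$ and

$$e_m\le e_{m+1}+|\Pi_mZ_m|_L+|(1-\Pi_m)\tilde f_m|_L.\tag{6}$$

This gives $E[e_m^2]\le C$, so we may assume that $L\ge C$.

Let $m\ge1$, and let $\Omega_m$ be the event that all $w^\ell$ lie in $W_m$. Then $P(\Omega_m^c)\le L^{-3}$. On $\Omega_m$ we have $V_m^{(L)}\subset\bar V_m$, and these two spaces have the same image in $\mathbf R^L$. So the last term of (6) is at most $1/L$ on $\Omega_m$, by Proposition 10.

Condition on all the paths up to time $T_m$. Then $\Pi_m$ and $\Omega_m$ are determined, and the components of $Z_m$ are independent and centred. On $\Omega_m$ their conditional variances are at most $Ce^{C\sqrt\Lambda}$, by Proposition 5. The usual trace computation (cf. [12, Theorem 11.1]) and (3) give

$$E[|\Pi_mZ_m|_L^2;\ \Omega_m]\le\frac{Ce^{C\sqrt\Lambda}}L\,E[\mathrm{tr}\,\Pi_m;\ \Omega_m]\le CL^{-1+2\delta_L}.$$

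On $\Omega_m^c$ we bound the last two terms of (6) by $|Z_m|_L$ and $|\tilde f_m|_L$. By Schwarz's inequality, their second moments over $\Omega_m^c$ are at most $CL^{-3/2}$.

For $m=0$ the last term of (6) vanishes, and $E[|\Pi_0Z_0|_L^2]\le C/L$. Summing (6) in $L^2(P)$ completes the proof. ∎

## 6 Re-simulation

The next inequality is the one behind [14, Proposition 10]. We give the proof, since our $g_m$ depend on the path.

**Proposition 12** *Let $R_m=\int|G_m|\,1_{\{|G_m|\le|g_m-\tilde f_m|\}}\,d\mu$. Then*

$$0\le c_*-c^{(L)}\le\sum_{m=1}^{M-1}R_m .$$

*Proof.* Under $\mu$, the process $\tilde f_m\vee f_m+\sum_{1\le j<m}G_j^-$, $m=1,\dots,M$, is a martingale with mean $c_*$. Stopping it at $\tau$ gives

$$c_*-c^{(L)}=\int\Big(G_\tau^++\sum_{1\le m<\tau}G_m^-\Big)d\mu .$$

If $\tau=m<M$ and $G_m>0$, then $g_m\le f_m<\tilde f_m$. If $\tau>m$ and $G_m<0$, then $\tilde f_m<f_m<g_m$. In both cases $|G_m|\le|g_m-\tilde f_m|$. Finally, $G_M=0$. ∎

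We use the relative deviation inequality of Vapnik and Chervonenkis [5, Theorem 5.1] in the following form. Let $\mu_L$ be the empirical measure of the sample. Suppose that a class of sets picks out at most $\mathcal N$ subsets from any $2L$ points. Then, with probability at least $1-1/L$, every set $B$ in the class satisfies

$$\mu(B)\le2\mu_L(B)+\frac4L\log(4L\mathcal N).$$

*Proof of Theorem 2.* Since $R_m\le\int|G_m|\,d\mu\le C$, we may assume that $L\ge C$.

Consider the sets $\{|g-\tilde f_m|>s\}$, where $g\in\bar V_m$ and $s>0$. Each is a union of two sets $\{u>0\}$, with $u$ in a fixed vector space of dimension at most $\dim\bar V_m+2$. By Sauer's lemma we can take $\mathcal N=(2L+1)^{2\dim\bar V_m+4}$. Recall that $g_m\in\bar V_m$ on $\Omega_m$. So, outside an event of probability at most $2/L$,

$$\mu(|g_m-\tilde f_m|>s)\le\frac{2e_m^2}{s^2}+\eta\quad\text{for all }s>0,\qquad\eta=\frac{C\Lambda\dim\bar V_m}L .$$

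Let $s_0=L^{-1/3}$, and let $S=Ce^{C\sqrt\Lambda}\ge1$ bound $|G_m|$ on $W_m$. The integrand of $R_m$ is at most

$$s_01_{\{|G_m|\le s_0\}}+(|g_m-\tilde f_m|\wedge S)\,1_{\{|g_m-\tilde f_m|>s_0\}}+|G_m|1_{W_0\setminus W_m}.$$

We apply Proposition 7 (2) to the first term, integrate the tail bound for the second, and apply Proposition 9 to the third. Outside the exceptional event, this gives

$$R_m\le Cs_0^2+4e_m^2/s_0+S\eta+CL^{-2}.$$

By Proposition 11 and (3), we obtain $E[R_m]\le CL^{-2/3+2\delta_L}$. Proposition 12 now gives the first assertion.

Given the first sample, $\hat c^{(L)}$ has mean $c^{(L)}$ and variance at most $L^{-1}\sum_m\int f_m^2\,d\mu\le C/L$. Since $L^{-2/3+2\delta_L}\le CL^{-1/2}$, the second assertion follows. ∎

## 7 Monotone case

Put $u_m=P_mf_{m+1}-f_m$. By (2),

$$G_m=u_m+P_m(G_{m+1}^+),\qquad G_M=0.\tag{7}$$

If $f_M=0$, then $f_m$ is the value at $T_m$ of a swap whose holder pays the discounted coupons $u_m,\dots,u_{M-1}$. So the contract is a Bermudan swaption. If the coupons lie in $\mathcal A(\rho,K)$, then the pay-offs lie in $\mathcal A(c,C)$ by Proposition 5 (3).

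**Proposition 13** *Assume (A1) and (A2) with $Q=1$, and suppose that $\partial b^i/\partial x^j\ge0$ for $i\ne j$. For $1\le m<M$, suppose that $\sigma_1(T_m)$ has non-negative components, that $u_m$ is non-decreasing in each variable, and that $Du_m\,\sigma_1(T_m)\ge\kappa$. Then (A3) holds.*

*Proof.* The matrix $\partial_xb$ has non-negative off-diagonal entries. So the Jacobian matrix of the flow has non-negative entries, and $P_m$ preserves monotonicity. By (7) and induction, $G_m$ and $G_m-u_m$ are non-decreasing in each variable. Hence $DG_m\,\sigma_1(T_m)\ge\kappa$ wherever the derivative exists. ∎

Next let $e^{X^1},\dots,e^{X^N}$ be asset prices in a Black-Scholes model with interest rate $r_0>0$. Thus $b^j(t)=r_0-\frac12\sum_i\sigma_i^j(t)^2$. Let $\beta(x)=\sum_ja_je^{x^j}$, where $a_j\ge0$ and $\sum_ja_j=1$. The Bermudan basket put is the contract

$$f_m=e^{-r_0T_m}(1-\beta)\quad(m<M),\qquad f_M=0 .$$

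**Proposition 14** *Use the maximum norm. Suppose that $\sigma$ and $x_0$ are as in (A1), and that $\sigma_1^j(T_m)\ge\sigma_*>0$ for all $j$ and $m$. Then (A1)–(A3) hold with $Q=1+\beta$, and with constants depending only on $d,\rho,K,r_0,\sigma_*$ and the dates.*

*Proof.* The drift is bounded, $\|D\beta(x)\|\le\beta(\mathrm{Re}\,x)$, and $\log Q$ is $1$-Lipschitz. This gives (A1) and (A2). We have

$$u_m=e^{-r_0T_{m+1}}-e^{-r_0T_m}\quad(m<M-1),\qquad u_{M-1}=e^{-r_0T_{M-1}}(\beta-1).$$

Let $\partial$ be the derivative along $\mathbf 1=(1,\dots,1)$. Then $\partial u_m-u_m\ge\delta$, where $\delta>0$ depends only on $r_0$ and the dates.

Consider the functions $u$ which are non-decreasing in each variable, and for which $e^{-s}u(x+s\mathbf 1)$ is non-decreasing in $s$. This class contains each $u_m$. It is closed under sums and positive parts, and also under $P_m$, which is a convolution.

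By (7), we get $\partial G_m\ge G_m+\delta$ and $DG_m\,\sigma_1(T_m)\ge\sigma_*\partial G_m\ge0$. Hence

$$|G_m|+DG_m\,\sigma_1(T_m)\ge(1\wedge\sigma_*)\delta .$$

This proves (A3) where $\beta\le3$. Where $\beta>3$, the inequality $\tilde f_m\ge0$ gives $G_m\ge e^{-r_0T}(\beta-1)\ge e^{-r_0T}Q/2$. ∎

## 8 Proof of Theorem 3

(1) The function $p$ in Proposition 10 vanishes outside $W_1$. So

$$\|\tilde f_1(X_1)-p\|_{L^2(\mu)}\le L^{-1}+C\mu(W_0\setminus W_1)^{1/4}\le C/L .$$

We take $L=\lceil C/\varepsilon\rceil$ and apply Proposition 9.

(2) From now on $k$ is a free parameter, and $C$ denotes absolute constants. Let $k$ be large and even, and put $R=k^2$ and

$$\psi(z)=\frac1{2R}\int_0^z\big(\tanh(R+u)+\tanh(R-u)\big)\,du .$$

Both $\psi$ and $\psi'$ are bounded by $C$ for $|\mathrm{Im}\,z|<1$. For real $z$ we have $|\psi(z)|\le1$. If also $|z|\le R/2$, then $|\psi(z)-z/R|\le e^{-R}$.

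Let $\mathcal I$ be the set of $\alpha\in\{1,2\}^k$ with $\sum_j\alpha_j=3k/2$. Then $\#\mathcal I\ge2^k/(k+1)$. The state has coordinates $z$ and $y_{\alpha,j}$, for $\alpha\in\mathcal I$ and $1\le j\le k$. It starts at $0$ and solves

$$dz=dw,\qquad dy_{\alpha,j}=\psi(z)^{\alpha_j}\psi(y_{\alpha,j-1})\,dt,$$

where $y_{\alpha,0}=1$. The contract indexed by $\alpha$ is $f_2=y_{\alpha,k}$, $f_1=y_{\alpha,k}-2$. Since $|dy_{\alpha,k}/dt|\le1$, we have $G_1\ge1$. So (A1)–(A3) hold for the maximum norm, with $Q=1$ and absolute constants.

Let $S_\alpha=S_{[0,2]}(\alpha_1,\dots,\alpha_k)$. Compare $y_{\alpha,j}$ with the solution obtained on replacing $\psi(u)$ by $u/R$. On $\{|w|_\infty\le R/2\}$, their maximal difference $\epsilon_j$ satisfies $\epsilon_j\le6e^{-R}+2\epsilon_{j-1}/R$. So $\epsilon_k\le12e^{-R}$.

The complementary event has measure at most $2e^{-R^2/16}$. Also $|y_{\alpha,k}|\le2$ and $\|k^{-5k}S_\alpha\|_{L^4}\le C$, the latter because $|S_\alpha|\le2|w|_\infty^{3k/2}$. Therefore

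$$\|y_{\alpha,k}(2)-k^{-5k}S_\alpha\|_{L^2(\mu)}\le Ce^{-k^2}.\tag{8}$$

Let $h_j$ be the tent function on $[(j-1)/k,j/k]$ with slopes $\pm\sqrt k$, and put $\xi_j=\int h_j'\,dw$. These are independent standard Gaussian variables, measurable with respect to $\mathcal F_1$. Let $H_n$ be the normalized Hermite polynomials, and put $H_\alpha=\prod_jH_{\alpha_j}(\xi_j)$.

For $\beta\in\mathcal I$, the functional $S_\beta$ is homogeneous of degree $3k/2$ in $w$. So Gaussian integration by parts shows that $\int S_\beta H_\alpha\,d\mu$ is $\sqrt{\alpha!}$ times the coefficient of $t^\alpha$ in $S_\beta(\sum_jt_jh_j)$.

Every $\alpha_j$ is positive. So this monomial arises only when each of the $k$ tents contains exactly one integration variable, and then $\beta=\alpha$. Hence

$$k^{-5k}\int S_\beta H_\alpha\,d\mu=a_\alpha\delta_{\alpha\beta},\qquad a_\alpha=k^{-5k}\sqrt{\alpha!}\prod_j\int h_j^{\alpha_j}dt\ge k^{-5k}(12k^2)^{-k}\ge k^{-8k}.$$

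Let $\pi$ be the orthogonal projection onto the span of $\{H_\alpha\}_{\alpha\in\mathcal I}$. For the contract $\alpha$, (8) gives

$$\|\pi\tilde f_1(X_1)-a_\alpha H_\alpha\|_{L^2}\le Ce^{-k^2}.$$

Let $V\subset L^2(\mu)$ have dimension at most $\#\mathcal I/2$. Since the $H_\alpha$ are orthonormal, one of them is at distance at least $1/\sqrt2$ from $\pi V$. For that contract, $\tilde f_1(X_1)$ is at distance more than $k^{-8k}/2$ from $V$.

Given $\varepsilon$, take the largest even $k$ with $k^{-8k}/2\ge\varepsilon$. Then $k\sim\log(1/\varepsilon)/(8\log\log(1/\varepsilon))$ and $n(\varepsilon)\ge2^{k-1}/(k+1)$. Since $(\log2)/8>1/12$, this proves (2). ∎

## 9 A remark on the assumptions

We prove Theorem 4. We use Bernstein's bound for polynomials. Given an interval $I$ and a bounded set $B\subset\mathbf C$, there is $C_0$ such that $\sup_B|p|\le C_0^n\|p\|_{L^2(I)}$ whenever $\deg p<n$.

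Let $k$ be large and odd. Let $\mathcal E$ be the space of functions $g(s)=(2-s)^{n_0k}p(s)$ with $\deg p<k$. For such $g$,

$$\|g\|_{L^2[1,2]}\le\sup_{[1,2]}|p|\le C_0^k\|p\|_{L^2[0,1/2]}\le C_0^k(2/3)^{n_0k}\|g\|_{L^2[0,2]} .$$

We fix the absolute integer $n_0$ so that the right side is at most $2^{-k}\|g\|_{L^2[0,2]}$.

Let $g^1,\dots,g^k$ be an orthonormal basis of $\mathcal E$ in $L^2[0,2]$. By Bernstein's bound again, there is an absolute $C_1\ge1$ such that

$$\sigma(t)=a\,(g^1(t),\dots,g^k(t)),\qquad a=e^{-C_1k},$$

has Euclidean norm at most $1$ for complex $|t|\le4$. So $X(t)=\int_0^t\sigma\,dB^1$ satisfies (A1) with $\rho=K=1$. Here $B^i$ denotes the $i$-th component of the Brownian path.

For a unit vector $\theta\in\mathbf R^k$, the variable $\xi_\theta=a^{-1}\langle\theta,X(2)\rangle$ is standard Gaussian. Put $j=2^k$. The following is an averaging argument for ridge functions, in the spirit of Barron [2].

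**Proposition 15** *Let $\varphi$ be square integrable for the standard Gaussian law, and let $\varphi_j\ne0$ be its coefficient along $H_j$. Suppose that, for each $\theta$, the conditional expectation of $u_\theta\in L^2(\mu)$ given $B^1$ is $E[\varphi(\xi_\theta)|\mathcal F_1]$. If $\dim V\le e^{k^2/4}$, then $\mathrm{dist}(u_\theta,V)>|\varphi_j|/2$ for some $\theta$.*

*Proof.* Project onto the $j$-th Wiener chaos of $B^1$. Then $u_\theta$ becomes $\varphi_jE[H_j(\xi_\theta)|\mathcal F_1]$, and $V$ becomes a space $V'$ of no larger dimension. By the choice of $n_0$,

$$\|H_j(\xi_\theta)-E[H_j(\xi_\theta)|\mathcal F_1]\|_{L^2}^2\le1-(1-4^{-k})^j\le2^{-k}.$$

Let $\Sigma=\int H_j(\xi_\theta)\otimes H_j(\xi_\theta)\,d\theta$, where $d\theta$ is the uniform probability on the sphere. We have $E[H_j(\xi_\theta)H_j(\xi_{\theta'})]=\langle\theta,\theta'\rangle^j$. So the Hilbert-Schmidt norm satisfies

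$$\|\Sigma\|_{HS}^2=\int\theta_1^{2j}\,d\theta=\prod_{i=1}^{(k-1)/2}\frac{2i-1}{2j+2i-1}\le\Big(\frac k{2j}\Big)^{(k-1)/2}\le\frac14e^{-k^2/4}.$$

Let $\pi'$ be the orthogonal projection onto $V'$. Then

$$\int\|\pi'H_j(\xi_\theta)\|_{L^2}^2\,d\theta=\mathrm{tr}(\pi'\Sigma)\le(\dim V')^{1/2}\|\Sigma\|_{HS}\le\frac12 .$$

So some $H_j(\xi_\theta)$ is at distance at least $1/\sqrt2$ from $V'$. Since $1/\sqrt2-2^{-k/2}>1/2$, the assertion follows. ∎

We need two Hermite coefficients. Two integrations by parts show that the coefficient of $x^+$ has absolute value

$$(j-3)!!/\sqrt{2\pi\,j!}\ge j^{-3/2}/3 .$$

Since $4$ divides $j$, the coefficient of $\cos\lambda x$ is $\lambda^je^{-\lambda^2/2}/\sqrt{j!}\ge0$. By Stirling's formula it is at least $e^{-3/2}j^{-1/4}$ for $\sqrt j\le\lambda\le\sqrt j+1$.

*Proof of Theorem 4.* We use the Euclidean norm, and we index the contracts by $\theta$. In each case we apply Proposition 15 to $u_\theta=\tilde f_1(X_1)$.

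(1) Let $M=3$, $f_1=f_3=0$ and $f_2(x)=\langle\theta,x\rangle$. Then $\varphi(x)=ax^+$, and $|\varphi_j|/2\ge e^{-Ck}$.

(2) Let $M=2$, $f_1=-2$ and

$$f_2(x)=e^{-k^{3/2}}\cos\big(a^{-1}\sqrt j\,\langle\theta,x\rangle\big).$$

Then $G_1\ge1$. The $n$-th derivative of $f_2$ is bounded by $\exp(Cnk-k^{3/2})$, which is bounded in $k$. We have $\varphi(x)=e^{-k^{3/2}}\cos(\sqrt j\,x)$, and $|\varphi_j|/2\ge\exp(-2k^{3/2})$.

(3) Take the state $(U,Z)\in\mathbf R^{1+k}$, where $U(t)=e^{KB^2(t)}$ and $Z=UX$. It solves

$$dU=KU\circ dB^2,\qquad dZ=U\sigma(t)\circ dB^1+KZ\circ dB^2 .$$

Let $M=2$, $f_1=-2$ and $f_2=\cos\langle\theta,Z\rangle$. Then $G_1\ge1$ and $\varphi(x)=E[\cos(aU(2)x)]$.

The condition $\sqrt j\le aU(2)\le\sqrt j+1$ places $B^2(2)$ in a subinterval of $[0,Ck/K]$ of length at least $j^{-1/2}/(2K)$. So $|\varphi_j|/2\ge\exp(-Ck^2/K^2)$ if $k$ is large depending on $K$.

In each case, take the largest odd $k$ for which the stated lower bound on $|\varphi_j|/2$ is at least $\varepsilon$. Then $N\le k+1\le\log(1/\varepsilon)$ for small $\varepsilon$, provided that $C\ge2$ in (1). Proposition 15 gives $\log n(\varepsilon)\ge k^2/4$. This yields the three inequalities. ∎

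## References

[1] Abi Jaber, E., D. Bastide, R. Pécheul, and C. Rey, Convergence rates for truncated and discretised signature expansions, arXiv:2611.16087 (2026).

[2] Barron, A. R., Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993), 930-945.

[3] Bayer, C., L. Pelizzari, and J. Schoenmakers, Primal and dual optimal stopping with signatures, Finance and Stochastics 29 (2025).

[4] Belomestny, D., Pricing Bermudan options by nonparametric regression: optimal rates of convergence for lower estimates, Finance and Stochastics 15 (2011), 655-683.

[5] Boucheron, S., O. Bousquet, and G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005), 323-375.

[6] Clément, E., D. Lamberton, and P. Protter, An analysis of a least squares regression method for American option pricing, Finance and Stochastics 6 (2002), 449-471.

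[7] Cohen, A., and R. DeVore, Kolmogorov widths under holomorphic mappings, IMA J. Numer. Anal. 36 (2016), 1-12.

[8] Fliess, M., Fonctionnelles causales non linéaires et indéterminées non commutatives, Bull. Soc. Math. France 109 (1981), 3-40.

[9] Glasserman, P., and B. Yu, Number of paths versus number of basis functions in American option pricing, Ann. Appl. Probab. 14 (2004), 2090-2119.

[10] Gonon, L., Deep neural network expressivity for optimal stopping problems, Finance and Stochastics 28 (2024), 865-910.

[11] Griebel, M., F. Y. Kuo, and I. H. Sloan, The smoothing effect of integration in $\mathbf R^d$ and the ANOVA decomposition, Math. Comp. 82 (2013), 383-400.

[12] Györfi, L., M. Kohler, A. Krzyżak, and H. Walk, "A Distribution-Free Theory of Nonparametric Regression", Springer, New York, 2002.

[13] Kuelbs, J., and W. V. Li, Metric entropy and the small ball problem for Gaussian measures, J. Funct. Anal. 116 (1993), 133-157.

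[14] Kusuoka, S., and Y. Morimoto, Least square regression methods for Bermudan derivatives and systems of functions, Preprint UTMS 2014-7, University of Tokyo, 2014.

[15] Lelong, J., Pricing path-dependent Bermudan options using Wiener chaos expansion: an embarrassingly parallel approach, J. Comput. Finance 24 (2020).

[16] Longstaff, F., and E. Schwartz, Valuing American options by simulation: a simple least-squares approach, Rev. Financ. Stud. 14 (2001), 113-147.

[17] Syed, Y., and G. Wang, Optimal randomized multilevel Monte Carlo for repeatedly nested expectations, Proc. 40th International Conference on Machine Learning, 2023.

[18] Tsitsiklis, J., and B. Van Roy, Regression methods for pricing complex American-style options, IEEE Trans. Neural Netw. 12 (2001), 694-703.

[19] Zanger, D. Z., Convergence of a least-squares Monte Carlo algorithm for American option pricing with dependent sample data, Math. Finance 28 (2018), 447-479.
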